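\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Multi-Server Retrieval with Individual Privacy:\\ The Exact Capacity Exponent and a\\ Sharp Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multi-server Private Linear Transformation with individual privacy. A dataset of $K$ messages is replicated on $N\geq2$ non-colluding servers. A user needs $L$ MDS-coded linear combinations of $D$ messages, and no server may learn anything about whether any given message is among them. The rate $1-1/N$ is always achievable, and we ask by how much the capacity exceeds it. Combining a single-server scheme with the scheme of Sun and Jafar gives a gain of about $N^{-K/D}$.

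For retrieval, that is, $L=D\geq2$, and for all $K\geq4D$, we show that the optimal gain equals $\Phi^{-K/D}$ up to a factor $(2NK)^3$, where
\[
\Phi=\min_{0\leq\rho\leq1}\frac{N(1+(N-1)\rho^D)}{1+(N-1)\rho}<N.
\]
For retrieval with fixed $N$, we also find a sharp threshold at $D=\sqrt{(1-1/N)K}$. As $K$ grows, the gain is $o(D/K)$ when $D$ is a constant factor below the threshold, and $\Theta(D/K)$ when $D\leq K/4$ is a constant factor above it. For $1<L<D$ we give upper and lower bounds whose exponents do not match. They still show that, for all fixed $N$ and $D\geq L\geq2$, the gain is exponentially larger than $N^{-K/D}$. The converse covers non-linear protocols and is obtained from a differential inequality. The protocols randomize the Hamming weight of the queries.
\end{abstract}

\section{Introduction}
This work studies multi-server \emph{Private Linear Transformation with individual privacy (IPLT)}. A dataset of $K$ messages is replicated on $N$ servers that do not collude, and a user needs $L$ linear combinations of $D$ of the messages. After seeing its query, each server must still regard every message as involved in the computation with probability $D/K$. The goal is to maximize the download rate. When $L=D$, the user simply retrieves $D$ messages, and we call the problem \emph{Individually-Private Information Retrieval (IPIR)}.

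Individual privacy relaxes \emph{joint privacy}, which hides the whole set of $D$ indices. It was introduced in~\cite{HKRS2019} for retrieval from one server with side information. The single-server theory was developed further in~\cite{HS2020,HES2021,HS2022}.

Esmati and Heidarzadeh~\cite{EH2021} took up the multi-server problem for $L=1$, as a first step towards general $L$. Their protocol forms coded messages with a single-server scheme, and fetches the required combination with the scheme of Sun and Jafar~\cite{SJ2019}. When $D\mid K$, this amounts to splitting the dataset into $K/D$ blocks and running Private Information Retrieval (PIR)~\cite{SJ2017} on the coded blocks. In this form it works for every $L$, and has rate
\begin{equation}\label{eq:old}
\frac{1-1/N}{1-N^{-K/D}}.
\end{equation}

Banawan and Ulukus~\cite{BU2018} showed that, for $D\mid K$, the same expression is the capacity of retrieving $D$ messages with joint privacy. Further schemes for joint privacy appear in~\cite{WHS2022,HWS2025}. Issa and Heidarzadeh~\cite{IH2026} study the related problem of hiding the demand within a fixed public family of subsets.

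With one server and no side information, both privacy notions force the user to download the entire dataset when $L=D$~\cite{HES2021}. One might therefore expect~\eqref{eq:old} to be the capacity of IPLT whenever $D\mid K$. We show that, for $L\geq2$, it does not even have the right exponent.

\subsection{Main Contributions}
We measure the capacity $C$ by its \emph{gain} $\Delta\triangleq C-(1-1/N)$ over the rate $1-1/N$, which is achievable for all parameters.

First, we determine the gain of IPIR up to a polynomial factor, for all $N,D\geq2$ and $K\geq4D$ (Theorem~\ref{thm:exp}). It is $\Phi^{-K/D}$ for an explicit $\Phi<N$. For instance, $\Phi=2N/(1+\sqrt N)$ when $D=2$. For $1<L<D$, the theorem gives a converse and an achievable rate with different exponents.

Second, for IPIR with fixed $N$, we locate the demand size at which the gain reaches its largest possible order $D/K$ (Theorem~\ref{thm:thr}). This happens sharply at $D=\sqrt{(1-1/N)K}$. Just above this point the gain is of order $1/\sqrt K$, while under joint privacy it is exponentially small in $\sqrt K$.

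The usual PIR converse switches from one demand to another while keeping the query of one server fixed. Individual privacy does not permit this, since a server may learn a great deal about the demand as a set. Instead, we reveal each message independently with probability $\rho$, and differentiate the remaining entropy of the answers with respect to $\rho$. The derivative is a sum over single messages, which is what individual privacy controls.

Several ingredients come from earlier work. The entropy inequality in Lemma~\ref{lem:F}(ii) is the basic step of~\cite{SJ2017,BU2018}. The derivative formula is that of Margulis and Russo~\cite{R1981}, and differentiating entropy in an erasure probability is familiar from coding theory~\cite{KKMPSU2017}. The rate $1-1/N$ is obtained as in~\cite{SRR2014}. Saving download through an occasional zero query is an idea from~\cite{TSC2019}, and tuning the distribution of the query's support size for privacy was done in~\cite{WHS2022,WHS2024}. Our protocols add the observation that, under individual privacy, a support may be built from large groups of messages and then extended by small ones.

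\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$, and $x^+=\max\{x,0\}$. The binomial distribution is denoted by $\Bin(n,\rho)$. The \emph{weight} of a vector is the size of its support. Throughout,
\[
\kappa\triangleq\frac KD,\quad p\triangleq\frac DK,\quad \beta\triangleq1-\frac1N,\quad d\triangleq D-L+1.
\]

\section{Problem Setup}
\subsection{Models and Assumptions}
Let $N\geq2$ and $K\geq D\geq L\geq1$. Each of $N$ non-colluding servers stores the messages $X_1,\dots,X_K\in\F_q^T$. These are the rows of a matrix $X$, and $X_S$ consists of the rows indexed by $S\subseteq[K]$. The user's \emph{demand} is $Z\triangleq VX_W$, where $W$ is a $D$-subset of $[K]$ and $V$ is an $L\times D$ matrix over $\F_q$. Following~\cite{HES2021}, we assume:
\begin{enumerate}
\item The messages are independent and uniform.
\item $W$ is uniform over all $D$-subsets of $[K]$.
\item $V$ is uniform over all maximum distance separable (MDS) matrices, that is, those in which any $L$ columns are linearly independent.
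\item $W$, $V$, and $X$ are independent.
\end{enumerate}
For $L=1$ these are the assumptions of~\cite{EH2021}. For $L=D$, recovering $Z$ is the same as recovering $X_W$.

\subsection{Privacy and Recoverability Conditions}
From $(W,V)$ and private randomness independent of $X$, the user generates a query $Q_n$ for each server $n\in[N]$. The server returns an answer $A_n$, which is an arbitrary function of $Q_n$ and $X$. The \emph{individual privacy condition} is
\[
\Pr(i\in W\mid Q_n)=p\quad\text{for all } i\in[K],\ n\in[N].
\]
The \emph{recoverability condition} is $H(Z\mid A_{[N]},Q_{[N]},W,V)=0$.

\subsection{Problem Statement}
An \emph{IPLT protocol} is a choice of queries and answers that meets both conditions. Its \emph{rate} is
\[
\frac{LT\log q}{\sum_{n=1}^N H(A_n\mid Q_n)}.
\]
The \emph{capacity} $C$ is the supremum of the rates over all protocols, all $T$, and all $q$ for which MDS matrices exist. The \emph{gain} is $\Delta=C-\beta$. In~\cite{EH2021} the download is measured by the joint entropy $H(A_{[N]})$. Remark~\ref{rem:joint} shows that this changes neither the exponent nor the threshold.

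\section{Main Results}
Theorem~\ref{thm:exp} concerns the exponent of the gain, and Theorem~\ref{thm:thr} the threshold. They are proved in Sections~\ref{sec:exp} and~\ref{sec:thr}, respectively.

For $\rho\in[0,1]$ and $r\in[D]$, let $Y\sim\Bin(D,1-\rho)$ and
\[
\varphi_r(\rho)\triangleq\frac1r\,\E(r-Y)^+.
\]
Note that $\varphi_1(\rho)=\rho^D$ and $\varphi_D(\rho)=\rho$. Define
\begin{align*}
\Phi&\triangleq\min_{0\leq\rho\leq1}\frac{N(1+(N-1)\rho^D)}{1+(N-1)\varphi_L(\rho)},\\
\Psi&\triangleq\min_{0\leq\rho\leq1}\frac{N(1+(N-1)\rho^D)}{1+(N-1)\rho^{d}}.
\end{align*}
Both numbers exceed $1$ and do not depend on $K$. Moreover, $\Psi<N$ when $L\geq2$, and $\Phi=\Psi$ when $L=D$.

\begin{theorem}\label{thm:exp}
For the IPLT setting with any parameters $N\geq2$ and $K\geq D\geq L\geq1$,
\begin{equation}\label{eq:conv}
C\leq\frac{1-1/N}{1-\Phi^{-K/D}},\quad\text{and hence}\quad\Delta\leq\Phi^{-K/D}.
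\end{equation}
If $L\geq2$ and $K\geq2D^2/(L-1)$, then
\begin{equation}\label{eq:ach}
\Delta\geq(2NK)^{-3}\,\Psi^{-K/D}.
\end{equation}
In particular, for $L=D\geq2$ and $K\geq4D$,
\begin{equation}\label{eq:match}
(2NK)^{-3}\,\Phi^{-K/D}\leq\Delta\leq\Phi^{-K/D}.
\end{equation}
\end{theorem}

The converse integrates a differential inequality in $\rho$ whose extremal case switches once, at the minimizer in the definition of $\Phi$. The protocol has a similar switch. The possible weights of its queries form a ladder, which climbs first in steps of size $D$ and then in steps of size $d$.

\begin{remark}
For $L=D\geq2$, differentiation gives $\Phi=ND\rho^{D-1}$, where $\rho$ is the unique positive root of
\[
(N-1)(D-1)\rho^D+D\rho^{D-1}=1.
\]
By~\eqref{eq:match}, $\Delta^{D/K}\to1/\Phi$ as $K\to\infty$ with $N$ and $D$ fixed. If instead $N$ is fixed, $D\to\infty$, and $D=o(\sqrt K)$, then~\eqref{eq:match} and Lemma~\ref{lem:Phi} give
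\[
\ln\frac1\Delta=(1+o(1))\Big(1-\frac1N\Big)\frac{K\ln D}{D^2}.
\]
Under joint privacy, with $D\mid K$, the same quantity is asymptotic to $(K/D)\ln N$~\cite{BU2018}. Thus individual privacy divides the exponent by a factor of order $D/\ln D$.
\end{remark}

\begin{remark}
For $L=1$ we have $\Phi=N$. When $D\mid K$, the bound~\eqref{eq:conv} is then the capacity given in~\cite{EH2021}, obtained here without a reduction from PIR with side information. For every $L\geq2$ we have $\Psi<N$. So, for fixed $N,D,L$, the gain exceeds that of~\eqref{eq:old} by a factor exponential in $K$. For $1<L<D$ our two exponents differ, and the exact exponent remains open.
\end{remark}

\begin{theorem}\label{thm:thr}
Consider the IPIR setting ($L=D$), and fix $N\geq2$ and $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $D^2\geq(1+\varepsilon)(1-1/N)K$ and $16/\varepsilon\leq D\leq K/4$, then
\[
10^{-5}\varepsilon^2\,\frac{D}{NK}\leq\Delta\leq\frac{D}{NK}.
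\]
\item[(ii)] As $K\to\infty$, we have $\Delta=o(D/K)$, uniformly over all $D$ with $D^2\leq(1-\varepsilon)(1-1/N)K$.
\end{itemize}
\end{theorem}

Part (ii) follows from~\eqref{eq:conv}. Part (i) needs a second protocol, because the polynomial loss in~\eqref{eq:ach} is too large in this range.

The location of the threshold can be understood as follows. For a downloaded sum to serve its purpose at rate $1-1/N$, it must contain a desired message with probability at least $1-1/N$. By privacy, it must then involve about $(1-1/N)K/D$ messages or more. The threshold is the point at which such a sum can lie entirely within the demand, and so be free of interference.

\section{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}
\subsection{Converse Proof}
Fix an IPLT protocol, for any $q$ and $T$, and let $\tau\triangleq(W,V,Q_{[N]})$. In this subsection, entropies are measured in units of $T\log q$ and are computed for a fixed realization of $\tau$. They are therefore functions of $\tau$, and $\E$ includes the average over $\tau$. For $S\subseteq[K]$ and $i\in[K]$, define
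\begin{align*}
F(S)&\triangleq\frac{L}{N-1}-\frac1N\sum_{n=1}^N H(A_n\mid X_S),\\
\partial_iF(S)&\triangleq F(S\cup\{i\})-F(S\setminus\{i\}).
\end{align*}

\begin{lemma}\label{lem:F}
The function $F$ has the following properties.
\begin{itemize}
\item[(i)] $\partial_iF(S)$ is nonnegative and nondecreasing in $S$.
\item[(ii)] If $|S\cap W|\leq D-L$, then $F(S\cup W)\geq NF(S)$.
\item[(iii)] For fixed $i$ and $S$, $\E[\mathbf 1_{\{i\in W\}}\partial_iF(S)]=p\,\E[\partial_iF(S)]$.
\end{itemize}
\end{lemma}

\begin{proof}
The quantity $\partial_iF(S)$ is the average over $n$ of
\[
I(A_n;X_i\mid X_{S\setminus\{i\}})=1-H(X_i\mid A_n,X_{S\setminus\{i\}}).
\]
This gives (i). Since $X$ is independent of $\tau$, the $n$th term depends on $\tau$ only through $Q_n$. Conditioning on $Q_n$ and using individual privacy gives (iii).

In (ii), at least $L$ indices of $W$ lie outside $S$. As $V$ is MDS, $H(Z\mid X_S)=L$. By recoverability, for every server $n'$,
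\begin{align*}
\sum_nH(A_n\mid X_S)&\geq H(Z\mid X_S)+H(A_{[N]}\mid Z,X_S)\\
&\geq L+H(A_{n'}\mid X_{S\cup W}).
\end{align*}
Averaging over $n'$ and substituting the definition of $F$ gives (ii).
\end{proof}

The next lemma turns the growth by a factor $N$ in Lemma~\ref{lem:F}(ii) into a bound on a derivative. For $\rho\in(0,1)$, let
\[
a_r(\rho)\triangleq1+(N-1)\varphi_r(\rho),\qquad
\theta(\rho)\triangleq\min\Big\{\frac{a_1'}{a_1},\frac{a_L'}{a_L}\Big\}.
\]

\begin{lemma}\label{lem:convex}
Let $v_0\leq\dots\leq v_D$ be a convex sequence of reals with $v_D\geq Nv_{D-L}$, and let $v(\rho)\triangleq\E\,v_{D-Y}$. Then $v'\geq\theta v$ on $(0,1)$. Moreover, $\int_0^1\theta\,d\rho\geq\ln\Phi$.
\end{lemma}

\begin{proof}
Let $Y'\sim\Bin(D-1,1-\rho)$. Differentiation gives
\begin{align}
v'(\rho)&=D\,\E[v_{D-Y'}-v_{D-Y'-1}],\label{eq:vprime}\\
r\varphi_r'(\rho)&=D\Pr(Y'\leq r-1).\label{eq:phiprime}
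\end{align}
In particular, $\theta>0$. We first claim that
\begin{equation}\label{eq:rays}
a_r'\geq\theta a_r\quad\text{for all } r\in[L].
\end{equation}
Fix $\rho$, and put $\psi(r)\triangleq r(a_r'-\theta a_r)$ and $\psi(0)\triangleq0$. The definition of $\theta$ gives $\psi(1)\geq0$ and $\psi(L)\geq0$. By~\eqref{eq:phiprime}, for $1\leq r<D$,
\begin{multline*}
\psi(r+1)-2\psi(r)+\psi(r-1)\\
=(N-1)\Pr(Y=r)\Big(\frac{D-r}{\rho}-\frac{r}{1-\rho}-\theta\Big).
\end{multline*}
The last factor decreases in $r$. Hence the differences $\psi(r+1)-\psi(r)$ first increase and then decrease. The first difference is nonnegative, so once a difference is negative, all later ones are. The minimum of $\psi$ on $[0:L]$ is therefore attained at an endpoint, which proves~\eqref{eq:rays}.

Now put $c\triangleq v_{D-L}$, and replace each $v_k$ by $\max\{v_k,c\}$. This preserves the hypotheses, does not decrease $v$, and by~\eqref{eq:vprime} does not increase $v'$. It thus suffices to treat the new sequence. By convexity it has the form
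\[
v_k=c+\sum_{r=1}^L\alpha_r\frac{(r-D+k)^+}{r},\qquad\alpha_r\geq0,
\]
where $\sum_r\alpha_r=v_D-c\geq(N-1)c$. Consequently $(N-1)v\leq\sum_r\alpha_ra_r$, while $(N-1)v'=\sum_r\alpha_ra_r'$. With~\eqref{eq:rays}, this gives $v'\geq\theta v$.

For the integral, note that the ratio
\[
\frac{a_1'}{a_L'}=\frac{L\Pr(Y'=0)}{\Pr(Y'\leq L-1)}
\]
is nondecreasing in $\rho$. The function $(a_1'/a_L')a_L-a_1$ has derivative $(a_1'/a_L')'a_L\geq0$, and it has the same sign as $a_1'/a_1-a_L'/a_L$. So there is $\rho_*\in[0,1]$ such that $\theta=a_1'/a_1$ below $\rho_*$ and $\theta=a_L'/a_L$ above it. Since $a_1(0)=1$ and $a_L(1)=N$,
\[
\int_0^1\theta\,d\rho=\ln\frac{Na_1(\rho_*)}{a_L(\rho_*)}\geq\ln\Phi.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conv}
The bounds in~\eqref{eq:conv} hold.
\end{lemma}

\begin{proof}
Let $S$ contain each index with probability $\rho$, independently of the other indices and of $\tau$. Put $f(\rho)\triangleq\E F(S)$. This is a polynomial in $\rho$, and differentiating in each coordinate gives $f'(\rho)=\sum_{i\in[K]}\E\,\partial_iF(S)$. By Lemma~\ref{lem:F}(iii),
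\begin{equation}\label{eq:russo}
p\,f'(\rho)=\E\sum_{i\in W}\partial_iF(S).
\end{equation}

Condition on $\tau$ and on $S_0\triangleq S\setminus W$. Let $v_k$ be the average of $F(S_0\cup R)$ over all $k$-subsets $R$ of $W$. By Lemma~\ref{lem:F}(i) this sequence is nondecreasing and convex, and by Lemma~\ref{lem:F}(ii) it satisfies $v_D\geq Nv_{D-L}$. The conditional mean of $F(S)$ is $v(\rho)$. The conditional mean of the sum in~\eqref{eq:russo} is $v'(\rho)$, where $S_0$ is held fixed. Applying Lemma~\ref{lem:convex} and averaging, we obtain
\begin{equation}\label{eq:ode}
f'(\rho)\geq\kappa\,\theta(\rho)f(\rho).
\end{equation}

Thus $f(\rho)\exp(-\kappa\int_0^\rho\theta)$ is nondecreasing. Since $f(1)=L/(N-1)>0$, we get $f(0)\leq\Phi^{-\kappa}f(1)$. The total download is therefore
\[
N\big(f(1)-f(0)\big)\geq\frac L\beta\,(1-\Phi^{-\kappa}),
\]
which is the bound on $C$. Finally, $\Delta\leq C\Phi^{-\kappa}\leq\Phi^{-\kappa}$ because $C\leq1$.
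\end{proof}

\subsection{Achievability Scheme}\label{subsec:ach}
We first describe a family of protocols, which is used again in Section~\ref{sec:thr}. We then select the member that achieves~\eqref{eq:ach}.

Take $T=1$ and $q=q_0^{2(N-1)}>D$, where $q_0$ is a prime power. Let $\Tr$ be the trace from $\F_q$ to $\F_{q_0}$. Fix $\xi_1,\dots,\xi_N\in\F_q$ that are linearly independent over $\F_{q_0}$.

Let $\mathcal U\subseteq\F_q^K$ be the row space of $V$, placed on the coordinates $W$. It has dimension $2L(N-1)$ over $\F_{q_0}$. The values $\Tr(uX)$, for $u$ in an $\F_{q_0}$-basis of $\mathcal U$, determine $Z$.

Every $R\subseteq W$ with $|R|\geq d$ is the support of a vector of $\mathcal U$. Indeed, the vectors supported within $R$ form a space of dimension $|R|-d+1$ over $\F_q$. Those that vanish at a given $i\in R$ form a proper subspace, and fewer than $q$ proper subspaces cannot cover the space.

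A \emph{pattern} is a triple $(x,z,k)$ of nonnegative integers with $k\geq d$, marked as either \emph{open} or \emph{closed}. A list of patterns $(x_t,z_t,k_t)$, $t\in[m]$, is \emph{admissible} if
\[
\sum_tx_t\leq K-D\quad\text{and}\quad\sum_t(z_t+k_t)\leq D.
\]
Any distribution on admissible lists of a fixed length $m$ defines a protocol with three steps.

\textbf{Step 1:} The user draws a list, independently of $(W,V)$. It then draws, uniformly at random, pairwise disjoint sets $I_t\subseteq[K]\setminus W$ and $R_t',R_t\subseteq W$ of sizes $x_t,z_t,k_t$, for $t\in[m]$. It picks a uniform vector $c_t\in\F_q^K$ with support $I_t\cup R_t'$, and a uniform vector $u_t\in\mathcal U$ with support $R_t$. For each $t$, server $n$ is sent $c_t+\xi_nu_t$. If pattern $t$ is open, then one server, chosen uniformly and independently for each $t$, is sent $c_t$ instead.

\textbf{Step 2:} For each $t$, the differences of the $N$ vectors span an $\F_{q_0}$-subspace of $\mathcal U$ of dimension $N-1$. These subspaces are independent, because the sets $R_t$ are disjoint. The user extends a basis of their sum to a basis of $\mathcal U$, and splits the new vectors into $2L-m$ batches $e_1,\dots,e_{N-1}$. For each batch, it draws a fresh uniform $g\in\F_q^K$ and sends $g+e_n$ to server $n$, where $e_N\triangleq0$.

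\textbf{Step 3:} For every nonzero vector $v$ that it receives, a server returns $\Tr(vX)\in\F_{q_0}$.

Fix a server. Let $s_t$ be the weight of its $t$th vector in Step~1, and let $o_t$ be the number of indices of $W$ in the support of that vector. The distribution on lists is \emph{balanced} if
\begin{equation}\label{eq:bal}
\E[\,o_t-ps_t\mid s_1,\dots,s_m\,]=0\quad\text{for all } t\in[m].
\end{equation}
This condition does not depend on the server. Let $\zeta$ be the expected number of open patterns with $x=z=0$ in the list.

\begin{lemma}\label{lem:pattern}
A balanced distribution defines an IPLT protocol of rate at least $\beta+\zeta/(4LN)$.
\end{lemma}

\begin{proof}
Differences of answers give $\Tr(uX)$ for a basis of $\mathcal U$, so $Z$ is recoverable. The user sends $2LN$ vectors, and on average at least $\zeta$ of them are zero. The rate is thus at least
\[
\frac{2L(N-1)}{2LN-\zeta}\geq\beta\Big(1+\frac{\zeta}{2LN}\Big)\geq\beta+\frac{\zeta}{4LN}.
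\]

For privacy, the vectors that a server receives in Step~2 can be ignored. They are uniform, and independent of $W$ and of Step~1 jointly. Consider the group that permutes the $K$ coordinates and multiplies them by nonzero scalars. The distribution of $(W,\mathcal U)$ is invariant under this group, and all choices in Step~1 are equivariant. Hence the joint distribution of $W$ and the server's $m$ vectors is invariant.

These vectors have disjoint supports. By invariance, the posterior probability of $i\in W$ depends only on $s_1,\dots,s_m$ and on which support, if any, contains $i$. By~\eqref{eq:bal}, it equals $p$ on every support. The $K$ posteriors add up to $D=pK$, so the common value outside the supports is also $p$.
\end{proof}

\emph{The Weight Ladder protocol.} Assume that $L\geq2$ and $K\geq2D^2/(L-1)$. Equivalently, $d<D$ and $\kappa d\leq K-2D$. In particular, $\kappa>2$. Let $\rho\in(0,1)$ attain the minimum in the definition of $\Psi$, and put
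\[
\nu\triangleq\lceil\kappa\rceil-1,\qquad B_j\triangleq\binom\nu j(N-1)^j.
\]
Let $b$ maximize $B_j\rho^{jd}$ over $j\in[0:\nu-1]$.

A positive integer has the form $k_1+aD$, with $k_1\in[d:D]$ and $a\geq0$, unless its residue modulo $D$ lies in $[1:d-1]$. So one of the $d$ integers in $(bd,(b+1)d]$ has this form. Call it $\sigma=k_1+aD$. Then $aD\leq bd$ and $\sigma\leq\nu d<\kappa d$.

Define the \emph{rungs} $0=\ell_0<\ell_1<\dots<\ell_J$ by taking the following steps $k_j=\ell_j-\ell_{j-1}$ in order:
\begin{enumerate}
\item one step of size $k_1$, then $a$ steps of size $D$, ending at $\sigma$;
\item as many steps of size $d$ as possible without passing $\kappa d$;
\item one final step of size $D$.
\end{enumerate}
Since $\kappa d-d<\ell_{J-1}\leq\kappa d$, we have
\begin{equation}\label{eq:top}
\kappa d+1<\ell_J\leq K-D.
\end{equation}

The protocol uses $m=1$. For $0\leq j<J$, the open pattern $(\ell_j,0,k_{j+1})$ is drawn with probability proportional to $w_j$. The closed pattern $(\ell_J-d,0,d)$ is drawn with probability proportional to $w_J$. Here $w_0\triangleq1$ and
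\begin{align}
w_j&\triangleq(N-1)\Big(\frac{\kappa k_j}{\ell_j}-1\Big)w_{j-1},\quad1\leq j<J,\label{eq:w}\\
w_J&\triangleq\beta\,\frac{K-\ell_J}{\ell_J-\kappa d}\,w_{J-1}.\label{eq:wJ}
\end{align}
For $1\leq j<J$ we have $\ell_j\leq\kappa d\leq\kappa k_j$, so $w_j\geq0$. By~\eqref{eq:top}, all patterns are admissible and $0\leq w_J\leq Kw_{J-1}$.

\begin{lemma}
The Weight Ladder protocol is an IPLT protocol of rate at least $\beta+(2NK)^{-3}\Psi^{-\kappa}$.
\end{lemma}

\begin{proof}
We first check~\eqref{eq:bal}, which is trivial at weight $0$. For $1\leq j<J$, a server sees weight $\ell_j$ in two ways. With mass $\beta w_{j-1}$ it has $o_1=k_j$, and with mass $w_j/N$ it has $o_1=0$. Balance reads $\beta w_{j-1}(k_j-p\ell_j)=w_jp\ell_j/N$, which is~\eqref{eq:w}. At weight $\ell_J$, balance reads $\beta w_{J-1}(D-p\ell_J)=w_J(p\ell_J-d)$, which is~\eqref{eq:wJ}. So Lemma~\ref{lem:pattern} applies with $\zeta=1/\sum_jw_j$.

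It remains to bound the $w_j$. If $j<J$ and $\ell_j\geq ik_j$ for some $i\in[\nu]$, then the factor in~\eqref{eq:w} is at most
\[
(N-1)\frac{\nu+1-i}{i}=\frac{B_i}{B_{i-1}}.
\]
The $i$th of the $a$ steps of size $D$ ends above $iD$, and $i\leq a\leq b$. The $i$th step in item 2) ends in $((b+i)d,\kappa d]$, and hence $b+i\leq\nu$. The very first step has factor $(N-1)(\kappa-1)$. Multiplying these bounds, for every $j<J$ there are $i\in[0:a]$ and $i'\in[b:\nu]$ with
\[
w_j\leq N\kappa\,B_iB_{i'}/B_b.
\]

By the binomial theorem and $iD\leq bd$,
\[
B_{i'}\leq N^\nu,\qquad B_i\rho^{bd}\leq(1+(N-1)\rho^D)^\nu.
\]
Also, $B_\nu\rho^{\nu d}\leq(N-1)B_{\nu-1}\rho^{(\nu-1)d}$. The choice of $b$ then gives
\[
(1+(N-1)\rho^d)^\nu\leq(\nu+N-1)B_b\rho^{bd}\leq N\nu B_b\rho^{bd}.
\]
Together, these yield $w_j\leq N^2\kappa^2\Psi^\kappa$ for all $j<J$. Since $J\leq K$ and $w_J\leq Kw_{J-1}$, we get $1/\zeta\leq2KN^2\kappa^2\Psi^\kappa$. As $L\kappa^2\leq K^2$, it follows that $\zeta/(4LN)\geq(2NK)^{-3}\Psi^{-\kappa}$.
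\end{proof}

This proves~\eqref{eq:ach}. For $L=D\geq2$ we have $\Phi=\Psi$ and $2D^2/(D-1)\leq4D$, so~\eqref{eq:match} follows.

\section{Proof of Theorem~\ref{thm:thr}}\label{sec:thr}
\subsection{Converse Proof}
The upper bound in part (i) follows from the standard chain-rule argument for Shearer-type inequalities~\cite{MT2010}. We keep the notation $F$ and $f$ of Section~\ref{sec:exp}.

\begin{lemma}\label{lem:shearer}
For all parameters, $\Delta\leq p/N$.
\end{lemma}

\begin{proof}
Fix $S\subseteq[K]$. Add the elements of $S\cap W$ in increasing order. By Lemma~\ref{lem:F}(i),
\[
F(S\cap W)-F(\emptyset)\leq\sum_{i\in S}\mathbf 1_{\{i\in W\}}\,\partial_iF(S\cap[i-1]).
\]
Taking expectations and using Lemma~\ref{lem:F}(iii),
\begin{equation}\label{eq:shearer}
\E[F(S\cap W)-F(\emptyset)]\leq p\,\E[F(S)-F(\emptyset)].
\end{equation}
Let $\bar h\triangleq f(1)-f(0)$ be the download per server. Take $S=[K]$ in~\eqref{eq:shearer}, and use $F(W)\geq NF(\emptyset)$. This gives
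\[
L-(N-1)\bar h=(N-1)f(0)\leq p\bar h.
\]
Hence the rate $L/(N\bar h)$ is at most $\beta+p/N$.
\end{proof}

\begin{lemma}\label{lem:Phi}
For $L=D\to\infty$ and fixed $N$,
\[
\ln\Phi=(\beta+o(1))\frac{\ln D}{D}.
\]
\end{lemma}

\begin{proof}
With $\rho=e^{-t/D}$, the number $\ln\Phi$ is the infimum over $t\geq0$ of
\[
\ln\big(1+(N-1)e^{-t}\big)-\ln\big(1-\beta+\beta e^{-t/D}\big).
\]
Both summands are nonnegative. The second lies between $\beta(1-e^{-t/D})$ and $\beta t/D$. Taking $t=\ln D$ gives $\ln\Phi\leq(\beta\ln D+N-1)/D$.

For the lower bound, let $t_0\triangleq\ln D-2\ln\ln D$. If $t\leq t_0$, the first summand is at least $\ln(1+(\ln D)^2/D)$, which exceeds $(\ln D)/D$ for large $D$. If $t\geq t_0$, the second is at least $(\beta-o(1))(\ln D)/D$.
\end{proof}

We now prove part (ii). By~\eqref{eq:conv}, it suffices to show that $\kappa\Phi^{-\kappa}\to0$. Note that $\kappa\geq\sqrt K\to\infty$. By Lemma~\ref{lem:Phi}, there is $D_1\geq2$ such that $\ln\Phi\geq(1-\varepsilon/2)\beta(\ln D)/D$ for all $D\geq D_1$.

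For $D<D_1$, the number $\Phi$ is bounded away from $1$, and the claim is clear. For $D\geq D_1$, put $\mu\triangleq(1-\varepsilon/2)\beta K/D^2$. Then $\mu\geq1+\varepsilon/2$ and $\kappa\leq4\mu D$, so
\[
\kappa\Phi^{-\kappa}\leq4\mu D^{1-\mu}.
\]
Since $K\leq4\mu D^2$, we have $\max\{\mu,D\}\to\infty$. The right-hand side therefore tends to $0$ uniformly.

\begin{remark}\label{rem:joint}
Suppose that the download is measured by $H(A_{[N]})$, as in~\cite{EH2021}. Our rates are still approached, by applying the same queries to $T\to\infty$ symbols, which makes the entropy of the queries negligible.

For the converse, let $h^*$ be the joint entropy of the answers given $\tau$, averaged over $\tau$. It is a lower bound on this download, and $h^*\leq N\bar h$. The proof of Lemma~\ref{lem:F}(ii) gives $h^*\geq L/\beta-\E F(W)$. By~\eqref{eq:shearer} with $S=[K]$, this is at least $L+(1-p)\bar h$. So Lemma~\ref{lem:shearer} still holds.

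Next, average~\eqref{eq:shearer} over a random set $S$ of density $\rho_1\triangleq p^{1/D}$. Such a set contains $W$ with probability $p$, and $F$ is nondecreasing, so $\E F(W)\leq f(\rho_1)$. By~\eqref{eq:ode} and $\theta\leq a_1'/a_1$,
\[
f(\rho_1)\leq a_1(\rho_1)^\kappa\,\Phi^{-\kappa}f(1)\leq e^{N-1}\Phi^{-\kappa}f(1).
\]
Hence $\Delta\leq e^{N-1}\Phi^{-\kappa}$ under this measure. For fixed $N$, the exponent and the threshold are unchanged.
\end{remark}

\subsection{Achievability Scheme}
We present the \emph{Parallel Sums protocol}, another member of the family in Section~\ref{subsec:ach}. It uses many patterns at once. Usually each of them meets the demand slightly less often than privacy requires. Occasionally one of them lies entirely within the demand, which restores the balance and saves a symbol.

Assume the hypotheses of part (i), so that $d=1$ and $\kappa\geq4$. Put $\delta\triangleq\varepsilon/10$ and
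\[
M\triangleq\lceil(1+\delta)\kappa\rceil,\quad m_0\triangleq\lceil\delta\kappa\rceil,\quad h\triangleq\lceil\beta M\rceil.
\]
Then $\delta\leq pM-1\leq1$. Let $\gamma\triangleq p-1/M$, and let $\pi$ be the mass function of $\Bin(M,\beta)$.

For a finite measure on patterns, its \emph{excess at $s$} is the integral of $o-ps$ over the event that a fixed server sees weight $s$. Here $o$ is the number of indices of $W$ in the support that the server sees. We define three measures.

\emph{The distributions $\mathcal A$ and $\mathcal N$.} Given $\eta\in[0,1]$, generate an open pattern $(x,z,1)$ as follows. Fill each of $M-1$ slots independently with probability $\beta$, and let $x+z$ be the number of filled slots. Independently, mark the first slot with probability $\eta$. Set $z=1$ if this slot is both filled and marked, and $z=0$ otherwise.

A given server sees the single index of $R_t$ with probability $\beta$, independently of the slots. This index therefore acts as an $M$th slot. So the weight has distribution $\pi$, and by symmetry among the slots, $\E[o\mid s]=(1+\eta)s/M$. Let $\mathcal A$ and $\mathcal N$ be the cases $\eta=0$ and $\eta=pM-1$. Their excesses at $s$ are $-\gamma s\pi(s)$ and $0$, respectively.

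\emph{The measure $\mathcal B$.} For $1\leq s\leq h$, give the open pattern $(0,0,s)$ the mass
\[
\frac{\gamma\pi(s)}{\beta(1-p)}.
\]
For $h<s\leq M$, give the closed pattern $(s-h,0,h)$ the mass
\[
\frac{\gamma s\pi(s)}{h-ps}.
\]
The excess of $\mathcal B$ at every $s$ is $+\gamma s\pi(s)$. Since $p\leq1/4$, $\beta\geq1/2$, and $h\geq M/2$, its total mass is at most $4\gamma$. A median of $\Bin(M,\beta)$ is at most $\lceil\beta M\rceil$~\cite{KB1980}. So the open patterns of $\mathcal B$ have mass at least $\gamma(1/2-N^{-M})\geq\gamma/4$.

\emph{The list.} A \emph{block} is a list of $m_0$ patterns, with distribution proportional to
\begin{equation}\label{eq:block}
\mathcal A^{\otimes m_0}+\sum_{t=1}^{m_0}\mathcal N^{\otimes(t-1)}\otimes\mathcal B\otimes\mathcal N^{\otimes(m_0-t)}.
\end{equation}
The protocol concatenates $G\triangleq\lfloor D/D_0\rfloor$ independent blocks, where $D_0\triangleq h+2m_0$.

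\begin{lemma}
Under the hypotheses of Theorem~\ref{thm:thr}(i), the Parallel Sums protocol is an IPIR protocol of rate at least $\beta+10^{-5}\varepsilon^2p/N$.
\end{lemma}

\begin{proof}
\emph{Admissibility.} A block contributes at most $D_0$ to $\sum_t(z_t+k_t)$, and $GD_0\leq D$. It contributes at most $m_0M$ to $\sum_tx_t$, and
\[
Gm_0M\leq2m_0D\leq(2\delta\kappa+2)D\leq K-D.
\]
Here we used $D_0\geq M/2$, $\delta\leq1/10$, and $\kappa\geq4$.

\emph{Balance.} Fix a position $t$ in a block, and the weights $s_1,\dots,s_{m_0}$ that a server sees in that block. Integrate $o_t-ps_t$ over this event, term by term in~\eqref{eq:block}. The first term gives $-\gamma s_t\prod_j\pi(s_j)$. The term with $\mathcal B$ in position $t$ gives $+\gamma s_t\prod_j\pi(s_j)$. Every other term has $\mathcal N$ in position $t$, and gives $0$. As the blocks are independent,~\eqref{eq:bal} holds.

\emph{Rate.} From $\beta\geq1/2$ we get $D_0\leq(1+\varepsilon/2)\beta\kappa+4$. The hypotheses say that $\beta\kappa\leq D/(1+\varepsilon)$ and $\varepsilon D/4\geq4$, so $D_0\leq D$. Also $D_0\leq3\kappa$. Hence $G\geq D/(2D_0)\geq pD/6$.

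Next, $\delta^2/2\leq m_0\gamma\leq1$. So a block contains an open pattern of $\mathcal B$ with probability at least
\[
\frac{m_0\gamma/4}{1+4m_0\gamma}\geq\frac{\delta^2}{40}.
\]
Thus $\zeta\geq\delta^2pD/240$. By Lemma~\ref{lem:pattern} with $L=D$, the rate exceeds $\beta$ by at least $\delta^2p/(960N)\geq10^{-5}\varepsilon^2p/N$.
\end{proof}

Together with Lemma~\ref{lem:shearer}, this proves part (i).

\section{Examples}
We illustrate the ladder with two small cases in which $D\mid K$. In both, $N=3$ and $L=2$, so one vector per server suffices and no trace is needed.

The user draws a pair $(x,k)$. It picks a uniform vector $c$ of weight $x$ supported outside $W$, and a uniform pair of linearly independent vectors $u_1,u_2\in\mathcal U$ of weight $k$. It sends $c$, $c+u_1$, and $c+u_2$ to the three servers in random order. A server that receives $v\neq0$ returns $vX$. The differences of the answers give the demand. By the symmetry argument of Lemma~\ref{lem:pattern}, privacy again reduces to~\eqref{eq:bal}.

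\begin{example}
Let $K=6$, $D=L=2$, and $q=3$, so that $p=1/3$. Draw $(x,k)=(0,2)$ with probability $1/5$, and $(2,1)$ with probability $4/5$.

A server sees a vector supported on $W$ with probability $2/15$, and a vector of weight $2$ that avoids $W$ with probability $4/15$. Given weight $2$, each index in the support is therefore desired with probability $1/3$. A vector of weight $3$ always contains exactly one desired index, which again gives $1/3$.

The average download is $3-1/5$ symbols, so the rate is $5/7\approx0.714$. The rate~\eqref{eq:old}, which is the capacity under joint privacy, is $9/13\approx0.692$. Here $\Phi=3(\sqrt3-1)$, and~\eqref{eq:conv} gives $C\leq0.737$.
\end{example}

\begin{example}
Let $K=12$, $D=3$, $L=2$, and $q=5$, so that $p=1/4$ and $d=2$. Draw $(x,k)=(0,3)$, $(3,3)$, and $(6,2)$ with probabilities $1/19$, $6/19$, and $12/19$. The rungs are $0,3,6,8$.

Given weight $3$, $6$, or $8$, the mean number of desired indices in the support is $3\cdot\frac{2}{2+6}$, $3\cdot\frac{12}{12+12}$, or $2$, respectively. Each is a quarter of the weight, so the protocol is private. Its rate is $2/(3-1/19)=19/28$, which exceeds the value $27/40$ of~\eqref{eq:old}.
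\end{example}

\end{document}
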